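# Fixed-Parameter Additive Approximation for Defending Stochastic Attack Graphs with Large Budgets and Small Footprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Directory attack graphs are defended by blocking edges. The fixed-parameter algorithms of Guo et al. (2022) for this task need a small budget or a graph that is close to a tree. We study the version in which every blockable edge is present independently with a given probability, which blocking lowers. We propose a parameter that restricts neither the graph nor the number of blocked edges. The *footprint* of a defence is the relative entropy between the defended and the undefended edge distributions.

We give randomized algorithms that come within an additive $\varepsilon$ of the best affordable defence of footprint at most $\beta$. For independent mixed defences, whose expected cost must meet the budget, the running time is $2^{O(\beta^2/\varepsilon^2)}$ times a polynomial. This holds for any attacker given by a simulator and a best-response oracle. For pure defences, whose actual cost must meet the budget, it is $2^{O(\beta(\beta+\log(1/\varepsilon))/\varepsilon^2)}$ times a polynomial. This holds for any simulatable attacker whose success depends only on which edges are present. Neither monotonicity nor submodularity is needed. Under Gap-ETH, the exponent cannot be reduced to $o(\beta^2/\varepsilon^2)$ in either case.

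## 1 Introduction

An Active Directory attack graph records how control of one account or computer leads to control of another. An intruder starts at a phished account, scans the network, and uses BloodHound to find a shortest path to the Domain Admin (DA). Guo et al. [1] asked which $b$ edges a defender should block to minimize the intruder's expected success rate. They proved W[1]-hardness in $b$ and gave three exact algorithms. One needs a small budget, few entry nodes and short paths. The other two need a tree-like graph. For the remaining instances they proposed a neural network heuristic, which has no performance guarantee.

We look for guarantees on arbitrary graphs with large budgets. Our starting point is that attack graphs are partly random. One of the three edge types in [1] is HasSession, and such an edge exists only while a user is logged on. The success rate in [1] also comes from a 5% chance that each action fails.

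Suppose that a defender revokes 1000 logon permissions, each of which is in use independently with probability $0.003$. Without this defence, at least one of these sessions is exposed about 95% of the time, so the defence can matter a great deal. Its budget is far too large for branching. However, it changes a typical scan by only three edges.

We show that this smaller quantity controls the complexity. The **footprint** of a defence is the relative entropy between a scan of the defended network and a scan of the undefended one. In the example it is about 3. It is also small for many slight changes to common edges: lowering $b$ probabilities near $1/2$ by a small amount $\tau$ each has footprint $O(b\tau^2)$.

We use the following parameters.

| Symbol | Meaning |
|---|---|
| $b$ | defensive budget, which may be arbitrarily large |
| $\beta$ | bound on the footprint of the defences we compete with |
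| $\varepsilon$ | additive error in the attacker's success rate |

We first prove a lower bound and then give two randomized algorithms. Both treat the attacker as a black box that can be simulated. A *scanning* attacker is one whose success depends only on which edges are present.

| Result | Complexity | Scope |
|---|---|---|
| Lower bound | no $2^{o(\beta^2/\varepsilon^2)}\,\mathrm{poly}$ | pure or mixed defences, under Gap-ETH |
| MixedFPT | $2^{O(\beta^2/\varepsilon^2)}\,\mathrm{poly}$ | independent mixed defences, given a best-response oracle |
| PureFPT | $2^{O(\beta(\beta+\log(1/\varepsilon))/\varepsilon^2)}\,\mathrm{poly}$ | pure defences, scanning attackers |

Thus MixedFPT has the optimal exponent under Gap-ETH, and so does PureFPT when $\beta\ge\log(1/\varepsilon)$.

There are two consequences for the attacker of [1], both with unit costs. First, suppose every blockable edge is present with probability at most $p$. For fixed $\varepsilon$, we find a pure defence within $\varepsilon$ of optimal in time $2^{O((pb)^2)}\mathrm{poly}$. For small fixed $\varepsilon$, the square is necessary under Gap-ETH. Second, in the static model of [1] with 5% failure rates, we find an independent mixed defence within $\varepsilon$ of optimal in time $2^{O(b^2/\varepsilon^2)}\mathrm{poly}$. Neither result restricts path lengths, entry nodes, cycles or tree width.

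The objective is not convex, and its gradient can miss edges that are only worth blocking together. The main idea is to replace the gradient. From one scan of the *optimally defended* network we compute a direction of bounded norm whose expected progress equals the full gap to the optimum. So $O(\beta/\varepsilon^2)$ such scans suffice, whatever the size of the graph. We cannot draw these scans. But if the footprint is small, scans of the undefended network do the same job with probability $2^{-O(\beta^2/\varepsilon^2)}$.

*In summary, the cost of additively approximating a defence is governed by its statistical footprint, however many edges it blocks.*

## 2 Related Works

Golovach and Thilikos [2] showed that bounded length cut is fixed-parameter tractable in the budget and the path length. BudgetFPT of [1] extends their branching. Guo et al. [3] introduced the independent mixed defences that we study. They proved NP-hardness and gave methods based on linear and mixed-integer programming for tree-like graphs. Goel et al. [4] studied an attacker who retries after failures, proved #P-hardness, and used neural and evolutionary heuristics. Ngo et al. [5] studied honeypot placement in graphs whose sessions change over time.

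Edge removal in random graphs is also studied as epidemic control and influence minimization. Babay et al. [6] gave bicriteria approximations, which are constant or logarithmic under assumptions on the graph and polynomial in general. Wang et al. [7] gave data-dependent guarantees for node blocking. We know of no earlier algorithm for these problems that is parameterized by relative entropy.

The closest technique is exhaustive sampling for dense constraint satisfaction [8, 9, 10], which guesses the optimum on a small sample of variables. There the objective is an explicit polynomial of low degree. Here it is an arbitrary bounded function, and a scan may contain any number of edges. Our replacement for the gradient is modelled on Owen's integral formula for the Shapley value [11]. Our update is standard entropic mirror descent [12]. The lower bound combines the birthday repetition idea [13, 14] with a vertex cover gadget in the style of [15, 16].

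## 3 Model Description

Let $E_b$ be the set of blockable edges and let $m=|E_b|$. Edge $e\in E_b$ has a blocking cost $c_e>0$. It is present with probability $p_e$ if untouched and with probability $r_e<p_e$ if blocked. Blocking is *perfect* if $r_e=0$. We write $d_e=p_e-r_e$.

**Defences.** A *mixed defence* blocks each edge $e$ independently with some probability $z_e$. We identify it with the vector $x$ of presence probabilities, $x_e=p_e-z_ed_e$. It is *feasible* if
$$\mathrm{cost}(x)=\sum_e c_ez_e\le b .$$
It is *pure* if every $z_e$ is 0 or 1. A *snapshot* $X\sim x$ is a random subset of $E_b$ that contains each $e$ independently with probability $x_e$.

**Attackers.** The attacker has a finite set of attacks. Attack $a$ succeeds with probability $u_a(X)\in[0,1]$ when the present blockable edges are $X$. All other randomness, such as the entry node, is averaged into $u_a$. The attacker knows $x$ and best responds, so the success rate is
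$$R(x)=\max_a R_a(x),\qquad R_a(x)=\mathbb E_{X\sim x}\,u_a(X).$$
Each $R_a$ is a multilinear polynomial. A *simulator* takes $a$ and $X$ and returns a fresh random number in $[0,1]$ with mean $u_a(X)$. A *best-response oracle* takes $x$ and returns an attack $a$ with $R_a(x)\ge R(x)-\varepsilon/4$. A call to either counts as one step, and $\mathrm{poly}$ denotes a fixed polynomial in the input length.

A *scanning attacker* has a single function $u$, so no oracle is needed. This covers any attacker who sees the snapshot and then acts on it, in however complicated a way.

The main example is the **BloodHound attacker**, with entry nodes $s_1,\dots,s_s$ and
$$u(X)=\frac1s\sum_{j=1}^s 0.95^{\,\mathrm{dist}_X(s_j,\mathrm{DA})}.$$
Distances count hops in the graph formed by $X$ and the unblockable edges, and $0.95^\infty=0$. With $p_e=c_e=1$ and $r_e=0$, finding the best pure defence is the problem of [1]. Another example is the fraction of nodes reachable from a source, which gives the objective of [6].

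**Footprint.** Let
$$\mathrm{kl}(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x},\qquad D(y\|x)=\sum_e\mathrm{kl}(y_e,x_e).$$
The footprint of $x$ is $D(x\|p)$. By convexity,
$$D(x\|p)\le\sum_e z_e\,\mathrm{kl}(r_e,p_e),\tag{1}$$
with equality for pure defences. For perfect blocking, $\mathrm{kl}(0,p_e)=\ln\frac1{1-p_e}$, which is at most $2p_e$ when $p_e\le1/2$.

Fix $\beta\ge1$ and $0<\varepsilon\le1/2$. A **$(\beta,\varepsilon)$-approximation** for mixed defences returns a feasible defence $x$. With probability at least $2/3$, it must satisfy $R(x)\le R(x^*)+\varepsilon$ for every feasible $x^*$ of footprint at most $\beta$. For pure defences, both $x$ and $x^*$ are required to be pure. If an optimal defence has footprint at most $\beta$, this is an additive approximation of the optimum.

## 4 Gap-ETH Hardness

Gap-ETH [14, 17] states that there are constants $c,\rho_0>0$ for which no randomized $O(2^{cN})$-time algorithm can distinguish satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\rho_0N$ clauses.

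**Theorem 1.** *The following hold for scanning attackers with polynomial-time simulators and unit costs.*

*(a) Under Gap-ETH, no $(\beta,\varepsilon)$-approximation for pure or for mixed defences runs in time $2^{o(\beta^2/\varepsilon^2)}\mathrm{poly}$. This remains true if $\beta=1$, or if $\varepsilon$ is a sufficiently small constant.*

*(b) Consider the BloodHound attacker with perfect blocking and a common presence probability $p\le1/2$. Under Gap-ETH, there is a constant $\varepsilon>0$ such that no randomized algorithm finds a pure defence within $\varepsilon$ of optimal in time $2^{o((pb)^2)}\mathrm{poly}$. This holds on acyclic graphs with one entry node and constant maximum path length.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a pure defence within a constant factor of optimal against the BloodHound attacker, even if every defence has footprint at most 1.*

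Part (c) explains why our error is additive. All proofs are in the appendix.

## 5 Snapshot Gradients and MixedFPT

A defence of finite footprint leaves every edge with $p_e=1$ untouched. In this section and the next we treat such edges as unblockable, so $0<p_e<1$ for all $e\in E_b$.

Fix an attack $a$ and a defence $x$. The **snapshot gradient** for a set $X\subseteq E_b$ is
$$g(x,X)=\int_0^1\nabla R_a\big((1-t)x+t\mathbf 1_X\big)\,dt .$$

For example, take two substitutable edges, each present with probability $p$ close to 1. The attack succeeds if either is present. At $x=(p,p)$ both partial derivatives are $1-p$, so neither edge looks worth blocking. This is the obstacle that defeats Greedy in [1]. For $X=\emptyset$, both coordinates of the snapshot gradient are $1-p/2$.

We estimate $g(x,X)$ as follows. Draw $t$ uniformly from $[0,1]$ and draw $Y\sim(1-t)x+t\mathbf 1_X$. For each $e$, subtract a simulation of $u_a(Y\setminus\{e\})$ from a simulation of $u_a(Y\cup\{e\})$. Let $\hat g\in[-1,1]^m$ be the average of $m$ such vectors, drawn independently given $X$. We measure its size by
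$$\|g\|_x^2=\sum_e x_e(1-x_e)g_e^2 .$$

**Proposition 1.** *For every fixed $X$, we have $\mathbb E\|\hat g\|_x^2\le2$. If $X\sim x^*$ for some $x^*\in[0,1]^m$, then*
$$\mathbb E\,\langle\hat g,\,x-x^*\rangle=R_a(x)-R_a(x^*).$$

The identity takes the place of convexity. The norm bound makes the number of steps independent of $m$.

Next we define one step. Let $\sigma(t)=1/(1+e^{-t})$ and let $\mathrm{logit}$ be its inverse. For a step size $\eta$ and a price $\nu\ge0$, let $y_e(\nu)$ be
$$\sigma\big(\mathrm{logit}\,x_e-\eta g_e+\nu c_e/d_e\big)\quad\text{clipped to }[r_e,p_e].$$
The procedure $\mathrm{Update}(x,g,b')$ returns $y(\nu)$ for the least $\nu\ge0$ with $\mathrm{cost}(y(\nu))\le b'$. The cost is continuous and nonincreasing in $\nu$, and it is zero for large $\nu$. So this is well defined for every $b'\ge0$.

**Proposition 2.** *Let $x\in(0,1)^m$, $g\in[-1,1]^m$ and $0<\eta\le1$. Then $y=\mathrm{Update}(x,g,b')$ lies in $(0,1)^m$, and every defence $x^*$ of cost at most $b'$ satisfies*
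$$D(x^*\|y)\le D(x^*\|x)-\eta\langle g,x-x^*\rangle+\eta^2\|g\|_x^2 .$$

From now on we set
$$\delta=\varepsilon/4,\qquad \eta=\delta/4,\qquad T=\lceil16\beta/\delta^2\rceil .$$

**Algorithm 1 (MixedFPT).** A *run* starts at $x=p$ and performs $T$ rounds of the following steps.

1. Obtain an attack $a$ from the oracle for $x$, and record $(x,a)$.
2. Draw a snapshot $X\sim p$ of the undefended network.
3. Compute $\hat g$ for $a$, $x$ and $X$.
4. Replace $x$ by $\mathrm{Update}(x,\hat g,b)$.

Perform $\lceil8e^{2T\beta}\rceil$ independent runs. Estimate $R_a(x)$ to within $\delta/2$ for every recorded pair, and return the defence with the smallest estimate.

**Theorem 2.** *Given a simulator and a best-response oracle, MixedFPT is a $(\beta,\varepsilon)$-approximation for mixed defences. Its complexity is*
$$2^{O(\beta^2/\varepsilon^2)}\,\mathrm{poly}.$$

## 6 Rounding-based PureFPT

A mixed defence cannot always be rounded. With budget 1, blocking each of two substitutable edges with probability $1/2$ can beat every pure defence. We therefore separate the edges by how visible a single blocking decision is. Let
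$$h_e=(\sqrt{p_e}-\sqrt{r_e})^2+(\sqrt{1-p_e}-\sqrt{1-r_e})^2,\qquad \gamma=\delta^2/8 .$$
Edge $e$ is *weak* if $h_e\le\gamma$ and *strong* otherwise. The standard comparisons between Hellinger distance, total variation and relative entropy give
$$d_e^2\le h_e\le2d_e,\qquad h_e\le\mathrm{kl}(r_e,p_e).\tag{2}$$

A pure defence of footprint at most $\beta$ therefore blocks at most $\beta/\gamma$ strong edges. We will guess the ones that matter, guided by the snapshot gradient. It may block any number of weak edges, but these can be rounded.

The procedure $\mathrm{Round}(x)$ first sets $z_e=0$ for a weak edge with the largest $c_ez_e$, if there is a weak edge. It then blocks every edge $e$ independently with probability $z_e$.

**Proposition 3.** *Consider a scanning attacker. Let $x$ be feasible, with $x_e\in\{r_e,p_e\}$ on strong edges and $0<x_e<1$ on weak edges. With probability at least $1/25$, $\mathrm{Round}(x)$ is feasible and has success rate at most $R(x)+3\delta/2$.*

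Set
$$\theta=\frac{\delta\gamma}{\beta},\qquad K=T(\beta+4)+\frac\beta\gamma\Big(3+2\ln\frac{2}{\gamma\theta}\Big).$$

**Algorithm 2 (PureFPT).** A run starts at $x=p$ and performs $T$ rounds of the following steps.

1. Compute $\mathrm{Round}(x)$ and record it if it is feasible. This does not change $x$.
2. Draw $X\sim p$ and compute $\hat g$ for $x$ and $X$.
3. Call $e$ a *candidate* if it is strong, is not yet blocked, and has $\hat g_e\ge\theta$. Independently block each candidate, by setting $x_e=r_e$, with probability $\pi_e=\theta^2p_e(1-p_e)$.
4. Let $b'$ be $b$ minus the cost of the blocked strong edges. If $b'<0$, end the run. Otherwise apply Update to the weak coordinates, with direction $\hat g$ and budget $b'$.

Perform $\lceil200e^{2K}\rceil$ independent runs. Estimate the success rate of every recorded defence to within $\delta/4$, and return the one with the smallest estimate.

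**Theorem 3.** *For a scanning attacker given by a simulator, PureFPT is a $(\beta,\varepsilon)$-approximation for pure defences. Its complexity is*
$$2^{O(\beta(\beta+\log(1/\varepsilon))/\varepsilon^2)}\,\mathrm{poly}.$$

## 7 Shortest Path Attackers

For the BloodHound attacker we can also block edges that are always present. The parameter is then the expected number of edges that the defence removes from a snapshot.

**Corollary 1.** *Consider the BloodHound attacker on any directed graph, with perfect blocking and arbitrary $p_e\in(0,1]$. Let $\lambda\ge1$. In time*
$$2^{O(\lambda^2\varepsilon^{-2}\log^2(1/\varepsilon))}\,\mathrm{poly}$$
*we can find a feasible pure defence that, with probability at least $2/3$, is at most $\varepsilon$ worse than every feasible blocking set $B$ with $\sum_{e\in B}p_e\le\lambda$.*

With unit costs and $p_e\le p$, the choice $\lambda=\max(1,pb)$ covers every feasible set. Theorem 1(b) shows that the exponent $\lambda^2$ is optimal under Gap-ETH. When all $p_e=1$ this parameter is the budget again, so the gain comes from transient edges.

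The second consequence concerns a static graph whose edges have failure rates. The attacker commits to a path without seeing the failures or the defender's coin flips. The entry node is chosen by nature, as in [1], or by the attacker, as in [3].

**Corollary 2.** *In this model, suppose that costs are 1, blocking is perfect, and every blockable edge has failure rate at least $q>0$. Let $\beta=\max(1,b\ln(1/q))$. On any directed graph, an independent mixed defence within $\varepsilon$ of optimal can be found with probability at least $2/3$ in time $2^{O(\beta^2/\varepsilon^2)}\mathrm{poly}$.*

Theorem 2 also applies to the retrying attacker of [4], with adaptive policies as the attacks. In that case it reduces the defender's problem to approximate best responses, which we do not show how to compute.

## 8 Conclusion

We gave additive approximation schemes for edge blocking that are parameterized by the footprint of the defence. They place no condition on the graph or the budget. Under Gap-ETH their exponent is optimal, apart from a logarithmic term in the pure case. Both rest on the snapshot gradient, which lets a method from convex optimization minimize the expectation of an arbitrary bounded function of independent bits.

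The constants in our exponents are large, and we ran no experiments. The pure algorithm does not cover attackers who learn the blocked set but cannot see the snapshot. For perfect blocking, the best dependence on $\varepsilon$ remains open, because Theorem 1(a) uses imperfect blocking.

## References

1. M. Guo, J. Li, A. Neumann, F. Neumann, H. Nguyen. Practical fixed-parameter algorithms for defending Active Directory style attack graphs. AAAI 2022. arXiv:2112.13175.
2. P. Golovach, D. Thilikos. Paths of bounded length and their cuts: parameterized complexity and algorithms. *Discrete Optimization*, 2011.
3. M. Guo, M. Ward, A. Neumann, F. Neumann, H. Nguyen. Scalable edge blocking algorithms for defending Active Directory style attack graphs. AAAI 2023. arXiv:2212.04326.
4. D. Goel et al. Defending Active Directory by combining neural network based dynamic program and evolutionary diversity optimisation. GECCO 2022. arXiv:2204.03397.
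5. H. Q. Ngo, M. Guo, H. Nguyen. Catch me if you can: effective honeypot placement in dynamic AD attack graphs. INFOCOM 2024.
6. A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. AISTATS 2022. arXiv:2202.08296.
7. J. Wang et al. Efficient influence minimization via node blocking. 2024. arXiv:2405.12871.
8. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
9. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
10. C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. SODA 2008.
11. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
12. A. Beck, M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.
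13. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.
14. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
15. L. Khachiyan et al. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems*, 2008.
16. C. Bazgan, T. Fluschnik, A. Nichterlein, R. Niedermeier, M. Stahlberg. A more fine-grained complexity analysis of finding the most vital edges for undirected shortest paths. *Networks*, 2019. arXiv:1804.09155.
17. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
18. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
19. U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 2006.

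## Appendix

### A.1 Proof of Theorem 1

The reductions of [18] from Max-3SAT to bounded-degree vertex cover have linear size and preserve constant gaps. So under Gap-ETH there are constants $\Delta$ and $\rho>0$ for which the following problem has no randomized $2^{o(N)}$-time algorithm. The input is a number $k$ and an $N$-vertex graph $H$ of maximum degree at most $\Delta$. In a yes-instance, $H$ has a vertex cover of size at most $k$. In a no-instance, every vertex cover has size at least $k+\rho N$.

In each construction the blockable edges are indexed by the vertices of $H$, costs are 1, and $b=k$. We assume $N\ge4$. Greedily partition $E(H)$ into $J=2\Delta$ matchings.

In a no-instance, every feasible mixed defence satisfies
$$\sum_{vw\in E(H)}(1-z_v)(1-z_w)\ge\rho N.\tag{3}$$
To see this, pick each $v$ independently with probability $z_v$ and add one endpoint of every uncovered edge. This is a vertex cover, and its expected size is at most $k$ plus the left side of (3).

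**(a)** Choose $\tau>0$ with $1/N\le\tau^2\le N^{-1/2}$. Set $r_v=1/2$ and $p_v=(1+\tau)/2$. Then $\mathrm{kl}(r_v,p_v)=-\frac12\ln(1-\tau^2)\le\tau^2$. By (1), every defence has footprint at most $\beta=N\tau^2$.

Let $Z_v=1$ if $v$ is present and $Z_v=-1$ otherwise. Let $\alpha=\arctan(N^{-1/2})$. The simulator picks one of the $J$ matchings $M$ uniformly and returns
$$\frac12+\frac12\sin\Big(\alpha\sum_{vw\in M}Z_vZ_w\Big).$$
Within a matching, the variables $Z_vZ_w$ are independent, with means $\mu_{vw}=\tau^2(1-z_v)(1-z_w)$. So the expected sine is the imaginary part of
$$\prod_{vw\in M}(\cos\alpha+i\mu_{vw}\sin\alpha).$$
Blocking a vertex cover makes every $\mu_{vw}$ zero and gives $R=1/2$.

In general, the product has modulus at least $(1+1/N)^{-N/4}\ge1/2$. Its argument is $\varphi=\sum_{vw\in M}\arctan(\mu_{vw}/\sqrt N)$, so
$$\frac1{2\sqrt N}\sum_{vw\in M}\mu_{vw}\le\varphi\le1.$$
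We have $\sin\varphi\ge\varphi/2$. Averaging over the matchings and using (3), every feasible defence in a no-instance has
$$R\ge\frac12+\kappa,\qquad\text{where }\kappa=\frac{\rho\beta}{16J\sqrt N}.$$

Run the supposed algorithm with $\varepsilon=\kappa/4$, and estimate the success rate of its output to within $\kappa/4$. This distinguishes the two cases. Rounding the real constants to polynomially many bits does not affect the distinction. Since $\beta^2/\varepsilon^2=\Theta(N)$, the total time is $2^{o(N)}$, a contradiction. The choice $\tau^2=1/N$ gives $\beta=1$, and the choice $\tau^2=N^{-1/2}$ gives a constant $\varepsilon$.

**(b)** Take a proper colouring $\chi$ of $H$ with colours $1,\dots,\Delta+1$. For an integer $\Gamma\ge1$, let $\Lambda=\Gamma+2$ and $L=\Lambda(\Delta+2)+1$. Each vertex $v$ becomes a blockable edge $v_{\rm in}\to v_{\rm out}$, present with probability $p$. Add the following unblockable paths, each with its own internal nodes:

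- from the entry node to each $v_{\rm in}$, of length $\Lambda\chi(v)$;
- from each $v_{\rm out}$ to DA, of length $\Lambda(\Delta+2-\chi(v))$;
- from $v_{\rm out}$ to $w_{\rm in}$, of length $\Lambda(\chi(w)-\chi(v))-1-\Gamma$, for each $vw\in E(H)$ with $\chi(v)<\chi(w)$;
- from the entry node to DA, of length $L$.

The graph is acyclic. An attack path with $j\ge1$ blockable edges has length $L-(j-1)\Gamma$. So the distance to DA is $L$ if the snapshot is an independent set of $H$, and at most $L-\Gamma$ otherwise. Blocking a vertex cover gives $R=0.95^L$.

Take $\Gamma=1$ and $p=1/\lceil\sqrt N\rceil$. In a no-instance, for any feasible defence, some matching contributes at least $\rho N/J$ to (3). Both ends of one of its edges are present with probability at least
$$1-e^{-p^2\rho N/J}\ge1-e^{-\rho/(4J)}.$$
As $L$ is constant, $R$ exceeds $0.95^L$ by a positive constant. Since $(pb)^2\le N$, we conclude as in (a).

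**(c)** Use the construction of (b) with $\Gamma=N$ and $p=1/(2N)$, starting from the NP-hard exact vertex cover problem on bounded-degree graphs. By (1), every footprint is at most 1. Blocking a vertex cover gives $R=0.95^L$. Blocking any other set gives $R\ge p^2\,0.95^{L-N}$. The ratio tends to infinity with $N$. So for large $N$, a constant-factor approximation returns a vertex cover of size at most $k$ whenever one exists. ∎

### A.2 Proof of Proposition 1

Let $w\in[0,1]^m$ and $Y\sim w$, and let $Y_e$ indicate whether $e\in Y$. Multilinearity gives
$$\partial_eR_a(w)=\mathbb E\big[u_a(Y\cup\{e\})-u_a(Y\setminus\{e\})\big].$$
So $\hat g$ is an unbiased estimate of $g(x,X)$ for fixed $X$. It also follows that
$$\mathbb E[u_a(Y)(Y_e-w_e)]=w_e(1-w_e)\,\partial_eR_a(w).$$
For the edges with $0<w_e<1$, the variables $(Y_e-w_e)/\sqrt{w_e(1-w_e)}$ are orthonormal and have mean zero. Bessel's inequality gives
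$$\|\nabla R_a(w)\|_w^2\le\mathrm{Var}\,u_a(Y)\le\tfrac14.$$

Now let $w=(1-t)x+t\mathbf 1_X$ with $t<1$. By concavity, $w_e(1-w_e)\ge(1-t)x_e(1-x_e)$. Hence $\|\nabla R_a(w)\|_x\le1/(2\sqrt{1-t})$. The triangle inequality gives
$$\|g(x,X)\|_x\le\int_0^1\frac{dt}{2\sqrt{1-t}}=1.$$
Given $X$, each coordinate of $\hat g$ has variance at most $1/m$. Therefore $\mathbb E\|\hat g\|_x^2\le1+1/4\le2$.

If $X\sim x^*$, the coordinates of $(1-t)x+t\mathbf 1_X$ are independent, with mean vector $x+t(x^*-x)$. Each $\partial_eR_a$ is multilinear, so
$$\mathbb E\,\hat g=\int_0^1\nabla R_a\big(x+t(x^*-x)\big)\,dt.$$
By the fundamental theorem of calculus, the inner product of this vector with $x^*-x$ is $R_a(x^*)-R_a(x)$. ∎

### A.3 Proof of Proposition 2

The range of $\sigma$ is $(0,1)$ and $0<p_e<1$, so $y\in(0,1)^m$. Let $x'_e=\sigma(\mathrm{logit}\,x_e-\eta g_e)$. Direct substitution gives
$$\mathrm{kl}(x_e^*,x'_e)-\mathrm{kl}(x_e^*,x_e)=\eta g_ex^*_e+\ln\big(1-x_e+x_ee^{-\eta g_e}\big).$$
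Let $Z$ be a Bernoulli variable with mean $x_e$. The logarithm equals $-\eta g_ex_e+\ln\mathbb E\,e^{-\eta g_e(Z-x_e)}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the last term is at most $\eta^2g_e^2x_e(1-x_e)$. Summing over $e$ proves the claimed inequality with $x'$ in place of $y$.

It remains to show that $D(x^*\|y)\le D(x^*\|x')$. Expanding the definitions gives
$$D(x^*\|x')-D(x^*\|y)=D(y\|x')+\sum_e(x_e^*-y_e)(\mathrm{logit}\,y_e-\mathrm{logit}\,x'_e).$$
Write $\mathrm{logit}\,y_e-\mathrm{logit}\,x'_e=\nu c_e/d_e+\xi_e$, where $\xi_e$ is due to clipping. If $\xi_e>0$ then $y_e=r_e$, and if $\xi_e<0$ then $y_e=p_e$. In both cases $(x^*_e-y_e)\xi_e\ge0$. So the sum is at least
$$\nu\big(\mathrm{cost}(y)-\mathrm{cost}(x^*)\big).$$
This is nonnegative, because either $\nu=0$ or $\mathrm{cost}(y)=b'$. Also $D(y\|x')\ge0$. ∎

### A.4 Proof of Theorem 2

Let $x^*$ be a best feasible defence of footprint at most $\beta$. Call $x$ *good* if $R(x)\le R(x^*)+2\delta$. For the analysis, define an *ideal run*, which draws its snapshots from $x^*$ in step 2 and is otherwise unchanged.

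**An ideal run reaches a good defence.** Let $x^{(t)}$ be the defence at the start of round $t$, and let $\Phi_t=D(x^*\|x^{(t)})$. Then $\Phi_t\ge0$ and $\Phi_1\le\beta$. If $x^{(t)}$ is not good, the oracle's attack $a$ satisfies
$$R_a(x^{(t)})-R_a(x^*)\ge R(x^{(t)})-\delta-R(x^*)>\delta.$$
The snapshot is drawn after $x^{(t)}$ and $a$ are fixed. So Propositions 1 and 2 give, conditionally on the past,
$$\mathbb E[\Phi_t-\Phi_{t+1}]\ge\eta\delta-2\eta^2=\delta^2/8.\tag{4}$$

Let $S$ be the number of rounds $t\le T$ for which none of $x^{(1)},\dots,x^{(t)}$ is good. Whether $t\le S$ is determined at the start of round $t$. Summing (4) over these rounds gives
$$\frac{\delta^2}{8}\,\mathbb ES\le\mathbb E[\Phi_1-\Phi_{S+1}]\le\beta.$$
Thus $S=T$ with probability at most $8\beta/(\delta^2T)\le1/2$.

**A real run does so often enough.** Let $\mathbb Q$ and $\mathbb P$ be the distributions of the transcripts of an ideal and a real run. Their conditional distributions differ only in the $T$ snapshots. The chain rule for relative entropy gives
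$$\mathrm{KL}(\mathbb Q\|\mathbb P)=T\,D(x^*\|p)\le T\beta.$$
Let $\mathcal E$ be the event that one of $x^{(1)},\dots,x^{(T)}$ is good. We have shown $\mathbb Q(\mathcal E)\ge1/2$. By data processing,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathrm{kl}\big(\mathbb Q(\mathcal E),\mathbb P(\mathcal E)\big)\ge\frac12\ln\frac1{\mathbb P(\mathcal E)}-\ln2.$$
Therefore
$$\mathbb P(\mathcal E)\ge\tfrac14\,e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{5}$$
So all runs fail with probability at most $e^{-2}<1/6$.

**Selection.** Suppose $M$ pairs are recorded. By Hoeffding's inequality, $O(\delta^{-2}\log M)$ simulations per pair make all estimates accurate with probability at least $5/6$. Accurate selection loses at most $\delta$, and the oracle's error loses another $\delta$. The output has success rate at most $R(x^*)+4\delta=R(x^*)+\varepsilon$. Every recorded defence is feasible. The complexity follows from $T\beta=O(\beta^2/\varepsilon^2)$. ∎

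*Numerical precision.* We described both algorithms with real numbers. In an implementation, find $\nu$ by bisection and round the updated probabilities upwards within $[r_e,p_e]$, which preserves feasibility. The derivative of $\mathrm{kl}(x_e^*,\sigma(t))$ in $t$ is $\sigma(t)-x^*_e\in[-1,1]$. So an error of $\delta^2/(32m)$ in each logit changes $\Phi_t$ by at most $\delta^2/32$. Sampling with polynomially many bits adds a negligible bias. The decrease in (4) stays at least $\delta^2/16$, and doubling $T$ absorbs the loss.

### A.5 Proof of Proposition 3

If there is no weak edge, there is nothing to prove. Let $e_0$ be the edge that is reset, let $C=c_{e_0}z_{e_0}$ before the reset, and let $\bar x$ be the defence after it. Every partial derivative of $R$ lies in $[-1,1]$. So by (2),
$$R(\bar x)\le R(x)+d_{e_0}\le R(x)+\sqrt\gamma\le R(x)+\delta/2.$$
Let $y$ be the random pure defence. Its coordinates are independent, with mean $\bar x$.

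**Cost.** Feige [19] proved that a sum of independent nonnegative random variables, each of mean at most 1, is less than its mean plus 1 with probability at least $1/13$. If $C>0$, apply this to the amounts spent on the weak edges, divided by $C$. With probability at least $1/13$,
$$\mathrm{cost}(y)\le\mathrm{cost}(\bar x)+C=\mathrm{cost}(x)\le b.$$
If $C=0$, no weak edge is blocked and $y$ is always feasible.

**Success rate.** Fix a weak edge and drop its subscript. We claim that
$$\mathrm{Var}\,y=z(1-z)d^2\le h\,\bar x(1-\bar x).\tag{6}$$
By Cauchy–Schwarz, $z(1-z)(\sqrt p+\sqrt r)^2\le(1-z)p+zr=\bar x$. Multiplying by $(\sqrt p-\sqrt r)^2$ gives
$$z(1-z)d^2\le(\sqrt p-\sqrt r)^2\,\bar x.$$
The same argument for $1-p$ and $1-r$ gives
$$z(1-z)d^2\le(\sqrt{1-p}-\sqrt{1-r})^2(1-\bar x).$$
Adding these two inequalities with weights $1-\bar x$ and $\bar x$ proves (6).

Average $u$ over the presence of the strong edges, whose probabilities are the same under $\bar x$ and $y$. Expand the resulting function in the orthonormal product basis for the distribution $\bar x$ on the weak edges. Taking expectations under $y$ gives
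$$R(y)=\sum_{I}\alpha_I\prod_{e\in I}\frac{y_e-\bar x_e}{\sqrt{\bar x_e(1-\bar x_e)}},$$
where $I$ ranges over sets of weak edges. Here $\alpha_\emptyset=R(\bar x)$, and Parseval's identity gives $\sum_{I\ne\emptyset}\alpha_I^2\le1/4$.

As functions of the random $y$, distinct products are orthogonal. By (6), the product for $I$ has second moment at most $\gamma^{|I|}$. So $R(y)$ has mean $R(\bar x)$ and variance at most $\gamma/4$. By Chebyshev's inequality, it exceeds $R(\bar x)+\delta$ with probability at most $\gamma/(4\delta^2)=1/32$.

Both requirements hold with probability at least $1/13-1/32>1/25$. ∎

### A.6 Proof of Theorem 3

Let $x^*$ be a best feasible pure defence of footprint at most $\beta$. Let $B^*$ be the set of strong edges that it blocks, so $|B^*|\le\beta/\gamma$. Define *good* and $\Phi_t$ as in A.4.

An ideal run now draws its snapshots from $x^*$, and in step 3 it blocks exactly the candidates in $B^*$. Its remaining budget $b'$ always covers the cost of $x^*$ on the weak edges. So it never ends early, and Proposition 2 applies to the weak coordinates.

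**An ideal run reaches a good defence.** Consider a round that starts at $x$. A strong edge $e$ falls into one of three cases.

1. It is outside $B^*$ or is already blocked. Then $x_e=x_e^*$, and its term in $\Phi$ stays zero.
2. It is blocked in this round. Then $x_e-x^*_e=d_e$. By (2), its term falls by $\mathrm{kl}(r_e,p_e)\ge h_e\ge\sqrt\gamma\,d_e\ge\eta\hat g_ed_e$.
3. It is in $B^*$ and stays unblocked. Then $\hat g_e<\theta$, and its term changes by $0\le-\eta\hat g_ed_e+\eta\theta$.

The third case occurs for at most $\beta/\gamma$ edges, and $\theta\beta/\gamma=\delta$. Adding the weak coordinates gives
$$\Phi_{t+1}\le\Phi_t-\eta\langle\hat g,x-x^*\rangle+\eta^2\|\hat g\|_x^2+\eta\delta.$$
If $x$ is not good, Proposition 1 shows that the expected decrease is at least $2\eta\delta-2\eta^2-\eta\delta=\delta^2/8$. This is (4). So an ideal run reaches a good defence with probability at least $1/2$.

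**The two runs are close.** We show that $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$. The snapshots contribute at most $T\beta$.

In step 3 the ideal choice is determined by the past. Its contribution is therefore the expectation, under $\mathbb Q$, of minus the logarithm of the probability that a real run makes the same choice. Since $\pi_e\le1/4$, this quantity is at most
$$\sum_{e\text{ blocked now}}\ln\frac1{\pi_e}+2\sum_{e\text{ a candidate}}\pi_e .$$
A candidate has $x_e=p_e$ and $\hat g_e\ge\theta$, so the sum over candidates is at most $\|\hat g\|_x^2$. By Proposition 1, the second term contributes at most $4T$ over all rounds.

Each edge of $B^*$ appears in the first sum at most once. For such an edge, (2) gives $d_e\ge\gamma/2$. Since $r_e\ln(r_e/p_e)\ge-d_e$, we have
$$(1-r_e)\ln\frac{1-r_e}{1-p_e}\le\mathrm{kl}(r_e,p_e)+d_e.$$
Using $1-r_e\ge d_e$ and $p_e\ge d_e$, we obtain
$$\ln\frac1{\pi_e}\le2\ln\frac1{\theta d_e}+1+\frac{\mathrm{kl}(r_e,p_e)}{d_e}\le2\ln\frac2{\gamma\theta}+1+\frac{2\,\mathrm{kl}(r_e,p_e)}\gamma.$$
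The sum over $B^*$ is at most $\frac\beta\gamma\big(3+2\ln\frac2{\gamma\theta}\big)$. The three contributions total at most $K$.

**Selection.** By (5) and Proposition 3, with probability at least $e^{-2K}/100$ a real run records a feasible pure defence of success rate at most $R(x^*)+7\delta/2$. So all runs fail with probability less than $1/6$. The empty defence is always recorded in the first round, so an output exists. As in A.4, all estimates are accurate with probability at least $5/6$, and selection then loses at most $\delta/2$. The total error is at most $4\delta=\varepsilon$.

Finally, $K=O\big(\beta\varepsilon^{-2}(\beta+\log(1/\varepsilon))\big)$, which gives the complexity. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $q=\varepsilon/16$ and replace each $p_e$ by $(1-q)p_e$. Let $R'$ be the new success rate. A new snapshot is obtained from an old one by deleting each blockable edge with probability $q$. A shortest path with $j$ hops survives with probability at least $1-jq$. Since $j\cdot0.95^j<8$ for all $j$, every blocking set $B$ satisfies
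$$R(B)-\varepsilon/2\le R'(B)\le R(B).$$
Convexity in $p_e$ gives
$$\ln\frac1{1-(1-q)p_e}\le p_e\ln\frac1q.$$
So a set with $\sum_{e\in B}p_e\le\lambda$ has footprint at most $\beta=\lambda\ln(16/\varepsilon)$ in the new instance. Apply Theorem 3 with error $\varepsilon/2$, using breadth-first search as the simulator. ∎

**Corollary 2.** Call an edge present if it neither fails nor is blocked, and discard edges that always fail. Then $p_e\le1-q$, and by (1) every feasible defence has footprint at most $b\ln(1/q)$.

An attack specifies one path for each entry node that can reach DA, or a single path if the attacker chooses the entry. A path succeeds with the product of its edges' presence probabilities. Attacks are therefore easy to simulate. Dijkstra's algorithm finds a best response, with the negative logarithms of these probabilities as lengths. Apply Theorem 2. ∎
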